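# A Separate Rate for the Operator Noise in Double Regularized Total Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linear equation in Hilbert spaces whose operator depends linearly and boundedly on a function. The data and this function are given with known error bounds $\delta$ and $\epsilon$. For their double regularized total least squares method, Bleyer and Ramlau proved the Bregman rate $\mathcal O(\delta+\epsilon)$ under a joint source condition, a smallness condition and strong continuity. We show that the source condition alone gives $\mathcal O(\delta+\epsilon^2)$, if a discrepancy principle selects the weight of the operator misfit together with the regularization parameter. More generally, a joint source condition of order $\nu$ gives the norm rate $\delta^{\nu/(\nu+1)}+\epsilon^{\min\{\nu,1\}}$. For $0<\nu\le1$ the parameter choice is a posteriori. For $1<\nu\le2$ it is a priori, and the source condition involves only directions in which the penalty is regular. One example shows that no method has a better rate in general. A second shows that, under the same conditions, the classical exponent $\nu/(\nu+1)$ of $\epsilon$ cannot in general be improved with a fixed weight, or by any method that sees only the perturbed operator, the data and the noise levels.

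## 1 Introduction

Let $A_0:\mathcal V\to\mathcal H$ be a bounded linear operator between Hilbert spaces. We want to recover a solution $f^\dagger$ of the possibly ill-posed equation

$$A_0f=g_0 \tag{1}$$

from data $g_\delta$ with $\|g_\delta-g_0\|\le\delta$ and from an operator $A_\epsilon$ whose error is of order $\epsilon$.

The classical theory adds the two noise levels. If $f^\dagger$ lies in the range of $(A_0^*A_0)^{\nu/2}$ with $0<\nu\le2$, Tikhonov regularization with $A_\epsilon$ attains the rate

$$(\delta+\epsilon)^{\nu/(\nu+1)}, \tag{2}$$

see [19, 20]. Regularized total least squares (R-TLS) [8] and its dual version correct the operator as well as the data, but their error bounds also depend on the sum of the noise levels [16]. For nonlinear equations with noisy operators see [15].

Often the operator is determined by a function $k$, so that $A_0f=B(k_0,f)$ with $B$ bilinear, and what is measured is $k_\epsilon\approx k_0$. For this situation Bleyer and Ramlau [3] introduced the *double regularized total least squares* method (dbl-RTLS), which reconstructs $k$ and $f$ together. Their main result [3, Theorem 4.9] assumes that $B$ is strongly continuous, that a joint source condition holds for $(k_0,f^\dagger)$, and that the source element is small. It bounds the residual and the Bregman distance by $\mathcal O(\delta+\epsilon)$. In norm, this is (2) with $\nu=1$.

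Kluth, Bathke, Jiang and Maass [14] extended the analysis to weakly continuous $B$, further penalties and calibration data. For a noisy kernel they keep the weight $\gamma$ of the kernel misfit fixed, and their rates are again in terms of $\delta+\epsilon$. They also let $\gamma$ be proportional to the regularization parameter when a fixed reference kernel is part of the penalty. Beinert and Bredies [2] obtained rates for bilinear equations without kernel measurements by tensorial lifting. A better exponent for the operator noise than for the data noise is known in statistical models where the operator is diagonal or block diagonal in a known basis [4, 13].

We prove such a separation of the noise levels for general bounded bilinear $B$. The functional is that of [3]. What changes is the choice of its parameters.

* Theorem 4.4 gives a nonasymptotic error bound with absolute constants for an a posteriori rule. It requires only that the convex penalty on $k$ has a subgradient at $k_0$.
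* Under the source condition of [3], without smallness or strong continuity, both rates of [3] improve to $\mathcal O(\delta+\epsilon^2)$. Under joint source conditions of order $\nu\le1$, the norm rate is $\delta^{\nu/(\nu+1)}+\epsilon^\nu$ (Theorem 4.5). An a priori choice gives $\delta^{\nu/(\nu+1)}+\epsilon$ under a condition of order $1<\nu\le2$ (Theorem 4.7).
* For homogeneous penalties that are positive at $k_0$, the remaining parameter can also be computed from the data (Theorem 4.8). If, in addition, the linearized problem determines the kernel stably up to scaling, the improved rate holds for $\nu\le1$ under the classical source condition on $f^\dagger$ alone (Corollary 4.9).
* The rates are optimal in the worst case (Theorem 5.2). They are not attained in general by Tikhonov regularization, R-TLS, dual R-TLS, or dbl-RTLS with fixed $\gamma$ (Theorem 5.3).

Several tools come from earlier work. We use approximate source conditions [9], a sequential discrepancy principle [1], and Neubauer's shifted comparison element for high smoothness [17]. We also use Huber's loss [10], together with the fact that a Lipschitz convex function of a smooth map is convex up to a quadratic term [5]. Replacing smallness by a second order condition is an idea found in [2, 11].

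Section 2 fixes the setting, and Section 3 describes the method. Section 4 proves the upper bounds, and Section 5 the lower bounds.

## 2 Problem formulation and examples

Let $\mathcal U,\mathcal V,\mathcal H$ be real Hilbert spaces. Let $B:\mathcal U\times\mathcal V\to\mathcal H$ be bilinear with

$$\|B(k,f)\|\le C\|k\|\|f\| \tag{3}$$

for a known $C>0$. No other continuity property of $B$ is assumed. We write $B(k,f)=A_kf=S_fk$, and $B(x)=B(k,f)$ for $x=(k,f)$. The exact pair $x^\dagger=(k_0,f^\dagger)$ satisfies $B(x^\dagger)=g_0$, and the measurements satisfy

$$\|g_\delta-g_0\|\le\delta,\qquad\|k_\epsilon-k_0\|\le\epsilon,\qquad\delta\ge0,\ \epsilon>0. \tag{4}$$

Put $A_0=A_{k_0}$, $A_\epsilon=A_{k_\epsilon}$ and $S_0=S_{f^\dagger}$. The derivative of $B$ at $x^\dagger$ and its adjoint are

$$B'(u,v)=S_0u+A_0v,\qquad B'^*\omega=(S_0^*\omega,A_0^*\omega).$$

For a bounded linear operator $G$ we write $|G|=(G^*G)^{1/2}$.

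Prior knowledge about $k_0$ is expressed by a proper, convex, lower semicontinuous functional $\mathcal R:\mathcal U\to[0,\infty]$. Throughout we assume $\partial\mathcal R(k_0)\ne\emptyset$, which is part of the source condition in [3], and we fix $\xi\in\partial\mathcal R(k_0)$.

**Example 1.** The integral operator $B(k,f)(s)=\int_\Omega k(s,t)f(t)\,dt$ satisfies (3) on $L_2(\Omega^2)\times L_2(\Omega)$. It is not strongly continuous, as was pointed out in [14]. Indeed, for an orthonormal sequence $(e_n)$ the pairs $(e_1\otimes e_n,e_n)$ tend weakly to zero and are all mapped to $e_1$.

**Example 2.** In Fourier coefficients, periodic deconvolution is $B(k,f)=(k_jf_j)_j$ on the complex space $\ell_2(\mathbb Z)$, regarded as a real Hilbert space. Here $C=1$.

**Example 3.** In two-channel deconvolution on the circle, $B(k,f)=(k^1*f,k^2*f)$. The kernel $k=(k^1,k^2)$ belongs to a finite dimensional space $\mathcal U$ of pairs of $L_2$ functions.

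## 3 The dbl-RTLS method with a variable weight

For $\alpha,\gamma>0$ and $\beta\ge0$, the dbl-RTLS functional is

$$J(k,f)=\frac12\|B(k,f)-g_\delta\|^2+\frac\gamma2\|k-k_\epsilon\|^2+\frac\alpha2\|f\|^2+\beta\mathcal R(k). \tag{5}$$

We set

$$\eta=\frac\beta\alpha,\qquad\kappa=\frac\gamma\alpha,\qquad\Phi(k,f)=\frac12\|f\|^2+\eta\mathcal R(k).$$

When $\eta=0$, terms with the factor $\eta$ are omitted. The error is measured by the Bregman distance of $\Phi$ at $x^\dagger$,

$$D(k,f)=\frac12\|f-f^\dagger\|^2+\eta D_{\mathcal R}^\xi(k,k_0),\qquad D_{\mathcal R}^\xi(k,k_0)=\mathcal R(k)-\mathcal R(k_0)-\langle\xi,k-k_0\rangle .$$

**Remark 3.1.** In [3] the penalty on $f$ is $\|Lf\|^2$ with $L$ bounded and boundedly invertible, and the rates are proved for $L=I$. Our results cover every closed $L$ with $\|Lf\|\ge c\|f\|$, $c>0$, provided $f^\dagger\in\mathscr D(L)$. One replaces $\mathcal V$ by $\mathscr D(L)$ with the Hilbert norm $\|Lf\|$, and $C$ by $C/c$. Adjoints and errors then refer to this norm.

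The functional $J$ is not convex, and without weak continuity of $B$ the usual existence proof fails. We therefore introduce an auxiliary functional. Let $\rho=\sqrt\kappa/(2C)$ and

$$h(y)=\max_{\|p\|\le\rho}\Big\{\langle p,y\rangle-\frac\alpha2\|p\|^2\Big\}=\begin{cases}\|y\|^2/(2\alpha),&\|y\|\le\alpha\rho,\\ \rho\|y\|-\alpha\rho^2/2,&\|y\|>\alpha\rho.\end{cases}$$

This is Huber's function. It is continuously differentiable, and $\nabla h(y)$ is the projection of $y/\alpha$ onto the ball of radius $\rho$. Define

$$H(k,f)=h\big(g_\delta-B(k,f)\big)+\frac\kappa2\|k-k_\epsilon\|^2+\Phi(k,f). \tag{6}$$

Proposition 4.1 shows that $H$ is strongly convex and has a unique minimizer.

For given $\eta\ge0$ we tie all three parameters to one number $t>0$:

$$\sigma_t=\delta+10C\epsilon t,\qquad\alpha=\frac{\sigma_t^2}{t^2},\qquad\beta=\eta\alpha,\qquad\gamma=\frac{\sigma_t^2}{\epsilon^2}. \tag{7}$$

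Then

$$\kappa=\frac{t^2}{\epsilon^2},\qquad\rho=\frac t{2C\epsilon},\qquad\alpha\rho\ge5\sigma_t. \tag{8}$$

**Definition 3.2.** *A number $t>0$ is* accepted *if the minimizer $(\hat k,\hat f)$ of $H$ with the parameters (7) satisfies*

$$\|B(\hat k,\hat f)-g_\delta\|\le5\sigma_t,\qquad\|\hat k-k_\epsilon\|\le5\epsilon. \tag{9}$$

*The* discrepancy rule *selects the first accepted term $t_*$ of the sequence $\epsilon,2\epsilon,4\epsilon,\dots$*

The rule uses no information on the smoothness of the solution. Each step is a strongly convex minimization problem.

## 4 Well-posedness and convergence rates

We begin with two facts that hold for all $\alpha,\gamma>0$ and $\beta\ge0$.

**Proposition 4.1** (Existence)**.** *The functional $H$ is strongly convex and has a unique minimizer $\hat x=(\hat k,\hat f)$. With $\hat p=\nabla h(g_\delta-B(\hat x))$ we have*

$$\hat\zeta:=S_{\hat f}^*\hat p-\kappa(\hat k-k_\epsilon)\in\partial(\eta\mathcal R)(\hat k),\qquad\hat f=A_{\hat k}^*\hat p, \tag{10}$$

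$$\langle\alpha\hat p+B(\hat x)-g_\delta,\ \hat p-\omega\rangle\le0\quad\text{whenever }\|\omega\|\le\rho. \tag{11}$$

*If $\|B(\hat x)-g_\delta\|\le\alpha\rho$, then $\hat x$ is the unique global minimizer of $J$. This applies if $\|\hat p\|<\rho$, in which case $g_\delta-B(\hat x)=\alpha\hat p$.*

*Proof.* For $\|p\|\le\rho$, inequality (3) gives

$$|\langle p,B(u,v)\rangle|\le\frac{\sqrt\kappa}2\|u\|\|v\|\le\frac14\big(\kappa\|u\|^2+\|v\|^2\big). \tag{12}$$

The quadratic form $\frac14(\kappa\|k\|^2+\|f\|^2)-\langle p,B(k,f)\rangle$ is thus nonnegative, hence convex. By the definition of $h$, the functional $H-\frac14(\kappa\|k\|^2+\|f\|^2)$ is a supremum of convex lower semicontinuous functions. So $H$ is proper, lower semicontinuous and strongly convex, and it has a unique minimizer.

Since $H$ is the sum of a differentiable functional and the convex functional $\eta\mathcal R$, the optimality condition is (10). Inequality (11) characterizes the projection $\hat p$. If $\|\hat p\|<\rho$, the projection is inactive.

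Finally, $\alpha H\le J$ everywhere, with equality where the residual has norm at most $\alpha\rho$. If $\hat x$ is such a point, then $J(x)\ge\alpha H(x)>\alpha H(\hat x)=J(\hat x)$ for all $x\ne\hat x$. ∎

The next lemma compares $(\hat x,\hat p)$ with any approximate solution of the optimality system.

**Lemma 4.2** (Stability)**.** *Let $\bar x=(\bar k,\bar f)$, $\bar\xi\in\partial\mathcal R(\bar k)$ and $\|\omega\|\le\rho$. Put*

$$r_1=\eta\bar\xi-S_{\bar f}^*\omega+\kappa(\bar k-k_\epsilon),\qquad r_2=\bar f-A_{\bar k}^*\omega,\qquad r_3=\alpha\omega+B(\bar x)-g_\delta,$$

*and $E^2=\|r_1\|^2/\kappa+\|r_2\|^2+\|r_3\|^2/\alpha$. Then*

$$\kappa\|\hat k-\bar k\|^2+\|\hat f-\bar f\|^2+\alpha\|\hat p-\omega\|^2\le4E^2,\qquad\eta D_{\mathcal R}^{\bar\xi}(\hat k,\bar k)\le\frac{E^2}2 .$$

*Proof.* Let $(u,v)=\hat x-\bar x$, $q=\hat p-\omega$, $d=B(\hat x)-B(\bar x)$ and $Z=\langle\hat\zeta-\eta\bar\xi,u\rangle$. By convexity, $Z\ge\eta D_{\mathcal R}^{\bar\xi}(\hat k,\bar k)\ge0$. From (10), (11) and the definitions of the $r_i$,

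$$\begin{aligned}
Z+\kappa\|u\|^2-\langle\hat p,B(u,\hat f)\rangle+\langle\omega,B(u,\bar f)\rangle&=-\langle r_1,u\rangle,\\
\|v\|^2-\langle\hat p,B(\hat k,v)\rangle+\langle\omega,B(\bar k,v)\rangle&=-\langle r_2,v\rangle,\\
\alpha\|q\|^2+\langle\hat p-\omega,d\rangle&\le-\langle r_3,q\rangle .
\end{aligned}$$

Bilinearity gives

$$d=B(u,\hat f)+B(\hat k,v)-B(u,v)=B(u,\bar f)+B(\bar k,v)+B(u,v).$$

Put $N^2=\kappa\|u\|^2+\|v\|^2+\alpha\|q\|^2$. Adding the three relations and using the Cauchy–Schwarz inequality, we obtain

$$Z+N^2-\langle\hat p+\omega,B(u,v)\rangle\le EN .$$

By (12), applied to $\hat p$ and to $\omega$, it follows that $Z+\frac12N^2\le EN$. Hence $N\le2E$ and $Z\le E^2/2$. ∎

### 4.1 Convergence

For $\omega\in\mathcal H$ let

$$\Psi_\eta(\omega)=\|f^\dagger-A_0^*\omega\|^2+\epsilon\|\eta\xi-S_0^*\omega\|+\delta\|\omega\|+C^2\epsilon^2\|\omega\|^2, \tag{13}$$

and define

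$$\Delta_\eta=\Big(\epsilon^2+\min_{\omega}\Psi_\eta(\omega)\Big)^{1/2}.$$

The minimum exists because $\Psi_\eta$ is convex, continuous and coercive. Note that the term of first order in $\epsilon$ multiplies the defect in the kernel part of the source condition, rather than $\|\omega\|$. This is the origin of the improved rates.

In the next two proofs, $\omega$ is a minimizer of $\Psi_\eta$, and

$$\Delta=\Delta_\eta,\qquad a=\|\eta\xi-S_0^*\omega\|,\qquad b=\|f^\dagger-A_0^*\omega\| .$$

Thus

$$b\le\Delta,\qquad\epsilon a+\delta\|\omega\|\le\Delta^2,\qquad C\epsilon\|\omega\|\le\Delta. \tag{14}$$

**Lemma 4.3.** *Every $t\ge20\Delta_\eta$ is accepted.*

*Proof.* By (8) and (14), $\|\omega\|\le t/(20C\epsilon)\le\rho$. Since $\sqrt\alpha=\delta/t+10C\epsilon$, we also have

$$\sqrt\alpha\|\omega\|\le\frac t{400}+\frac t2,\qquad\frac a{\sqrt\kappa}=\frac{\epsilon a}t\le\frac t{400},\qquad b\le\frac t{20}.$$

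Apply Lemma 4.2 with $\bar x=x^\dagger$ and $\bar\xi=\xi$. The triangle inequality gives

$$E\le\Big(\kappa\epsilon^2+\frac{\delta^2}\alpha\Big)^{1/2}+\frac a{\sqrt\kappa}+b+\sqrt\alpha\|\omega\|\le(\sqrt2+0.555)\,t\le2t .$$

Therefore $\|\hat k-k_0\|\le4t/\sqrt\kappa=4\epsilon$, which yields the second inequality in (9). Moreover,

$$\sqrt\alpha\|\hat p\|\le\sqrt\alpha\|\omega\|+4t<5t .$$

As $\sqrt\alpha\,t=\sigma_t$, this means $\alpha\|\hat p\|<5\sigma_t\le\alpha\rho$. By Proposition 4.1, the residual has norm $\alpha\|\hat p\|<5\sigma_t$. ∎

**Theorem 4.4** (Error bound)**.** *Assume (3), (4) and $\xi\in\partial\mathcal R(k_0)$, and let $\eta\ge0$. The discrepancy rule stops at some $t_*\le40\Delta_\eta$. For the selected parameters, $J$ has a unique global minimizer $\hat x=(\hat k,\hat f)$, and*

$$D(\hat k,\hat f)\le7310\,\Delta_\eta^2,\qquad|\Phi(\hat x)-\Phi(x^\dagger)|\le2055\,\Delta_\eta^2, \tag{15}$$

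$$\|\hat k-k_0\|\le6\epsilon,\qquad\|B(\hat x)-g_0\|\le6\delta+2000\,C\epsilon\Delta_\eta. \tag{16}$$

*If $f^\dagger$ is the minimum-norm solution of (1), then $\hat x\to x^\dagger$ as $\delta,\epsilon\to0$ for fixed $\eta$.*

*Proof.* By Lemma 4.3 the rule stops. Write $t=t_*$. Either $t=\epsilon\le\Delta$, or $t/2$ was rejected and so $t<40\Delta$. By (8), (9) and Proposition 4.1, the minimizer $\hat x$ of $H$ is the unique global minimizer of $J$.

Let $(u,v)=\hat x-x^\dagger$. From (4) and (9),

$$\|u\|\le6\epsilon,\qquad\|B(\hat x)-g_0\|\le6\delta+50C\epsilon t .$$

This proves (16).

The inequality $J(\hat x)\le J(x^\dagger)$ gives

$$\Phi(\hat x)-\Phi(x^\dagger)\le\frac{\delta^2}{2\alpha}+\frac{\kappa\epsilon^2}2\le t^2\le1600\Delta^2. \tag{17}$$

The left side equals $D+\ell$, where $D=D(\hat k,\hat f)$ and $\ell=\langle\eta\xi,u\rangle+\langle f^\dagger,v\rangle$. Since $B'(u,v)=B(\hat x)-g_0-B(u,v)$,

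$$\ell=\langle\eta\xi-S_0^*\omega,u\rangle+\langle f^\dagger-A_0^*\omega,v\rangle+\langle\omega,B(\hat x)-g_0-B(u,v)\rangle .$$

Using (14) and $\|v\|^2\le2D$, we find

$$\begin{aligned}
|\ell|&\le6(\epsilon a+\delta\|\omega\|)+50\,t\,C\epsilon\|\omega\|+(b+6C\epsilon\|\omega\|)\|v\|\\
&\le2006\Delta^2+7\Delta\|v\|\\
&\le2055\Delta^2+\tfrac12D .
\end{aligned}$$

Together with (17), this gives $\frac12D\le3655\Delta^2$ and $-2055\Delta^2\le D+\ell\le1600\Delta^2$. Hence (15) holds.

For each fixed $\omega'\in\mathcal H$ we have $\limsup\Delta_\eta^2\le\|f^\dagger-A_0^*\omega'\|^2$ as $\delta,\epsilon\to0$. The minimum-norm solution lies in the closure of the range of $A_0^*$, so $\Delta_\eta\to0$. ∎

We have not tried to optimize the constants. The rule solves at most $1+\log_2(40\Delta_\eta/\epsilon)$ convex problems.

### 4.2 Convergence rates

The source condition of [3] reads

$$(\eta\xi,f^\dagger)=B'^*\omega\quad\text{for some }\omega\in\mathcal H. \tag{18}$$

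It is the case $\nu=1$ of the following scale.

**Assumption S$_\nu$.** Let $M>0$.

* For $0<\nu\le1$: $(\eta\xi,f^\dagger)=|B'|^\nu w$ with $\|w\|\le M$.
* For $1<\nu\le2$: condition (18) holds with $\omega=(TT^*)^{(\nu-1)/2}w$ and $\|\omega\|,\|w\|\le M$. Here $T$ is the restriction of $B'$ to $\mathcal U_0\times\mathcal V$, where $\mathcal U_0\subset\mathcal U$ is a closed subspace with the following property. There are $d_0>0$ and $\Lambda\ge0$ such that, for each $u\in\mathcal U_0$ with $\|u\|\le d_0$, some $\xi_u\in\partial\mathcal R(k_0+u)$ satisfies $\|\xi_u-\xi\|\le\Lambda\|u\|$.

The subspace $\mathcal U_0=\{0\}$ is always admissible. If $\mathcal R$ has a Lipschitz gradient near $k_0$, one may take $\mathcal U_0=\mathcal U$. For the $\ell_1$ penalty and a finitely supported $k_0$, one may take the sequences supported in the support of $k_0$.

**Theorem 4.5** (Convergence rates)**.** *Let $(\hat k,\hat f)$ be obtained from the discrepancy rule.*

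*(a) If (18) holds, with $\omega$ of any size, then*

$$D(\hat k,\hat f)=\mathcal O(\delta+\epsilon^2),\qquad\|B(\hat k,\hat f)-g_0\|=\mathcal O(\delta+\epsilon^2).$$

*(b) Let $\varphi$ be continuous and strictly increasing on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi(s)/s$ nonincreasing. Put $\Theta(s)=s\varphi(s)$. If $(\eta\xi,f^\dagger)=\varphi(|B'|)w$ with $\|w\|\le M$, then*

$$\Delta_\eta\le2M\varphi\big(\Theta^{-1}(\delta/M)\big)+2M\varphi(C\epsilon)+2\epsilon .$$

*In particular, S$_\nu$ with $0<\nu\le1$ implies, for $\epsilon\le1$,*

$$\|\hat f-f^\dagger\|\le\sqrt{2D(\hat k,\hat f)}\le c\,\big(\delta^{\nu/(\nu+1)}+\epsilon^\nu\big),$$

*where $c$ depends only on $C$, $M$ and $\nu$.*

*(c) If only $f^\dagger=|A_0|^\nu w$ is known, with $0<\nu\le1$, then $D(\hat k,\hat f)^{1/2}=\mathcal O\big((\delta+\epsilon)^{\nu/(\nu+1)}\big)$ for every fixed $\eta\ge0$.*

*Proof.* (a) Inserting the source element into (13) gives

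$$\Delta_\eta^2\le\delta\|\omega\|+(1+C^2\|\omega\|^2)\epsilon^2 .$$

Now apply (15) and (16), using $\epsilon\sqrt\delta\le\delta+\epsilon^2$.

(b) Let $\lambda=\max\{C\epsilon,\Theta^{-1}(\delta/M)\}$, and let $P$ be the spectral projector of $|B'|$ for $(\lambda,\infty)$. Set $\omega=B'|B'|^{-2}\varphi(|B'|)Pw$. Then

$$\|(\eta\xi,f^\dagger)-B'^*\omega\|\le M\varphi(\lambda),\qquad\|\omega\|\le\frac{M\varphi(\lambda)}\lambda. \tag{19}$$

We have $\delta\le M\lambda\varphi(\lambda)$ and $C\epsilon\le\lambda$. So the first, third and fourth terms in (13) are each at most $M^2\varphi(\lambda)^2$. The second is at most $\epsilon^2+M^2\varphi(\lambda)^2$. Hence $\Delta_\eta^2\le4M^2\varphi(\lambda)^2+2\epsilon^2$.

(c) The same construction with $A_0$ in place of $B'$ gives, for each $\lambda>0$, an element $\omega_\lambda$ with

$$\|f^\dagger-A_0^*\omega_\lambda\|\le\|w\|\lambda^\nu,\qquad\|\omega_\lambda\|\le\|w\|\lambda^{\nu-1}. \tag{20}$$

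For $\lambda\le1$ it follows that $\|\eta\xi-S_0^*\omega_\lambda\|=\mathcal O(\lambda^{\nu-1})$. The choice $\lambda=(\delta+\epsilon)^{1/(\nu+1)}$ gives $\Delta_\eta^2=\mathcal O(\lambda^{2\nu})$. ∎

Part (c) says that the same rule retains the classical rate (2) for $\nu\le1$ when nothing is known about $S_0^*\omega$.

**Remark 4.6.** Suppose that (18) holds with $C\|\omega\|<1$ and that $J$ has a minimizer. In this special case, the rate in (a) can also be extracted from the last inequalities in the proof of [3, Theorem 4.9], by inserting $\gamma=2\alpha$ and $\alpha\sim\delta+\epsilon^2$. This is not done in [3], where $\gamma$ is a scaling constant. Theorem 5.3 shows that a fixed $\gamma$ cannot give (a).

The structure of $B$ can replace the joint source condition. In Example 2, suppose $f^\dagger_j=|k_{0,j}|^\nu w_j$ with $w\in\ell_2$ and $0<\nu\le\frac12$. Take $\omega_j=f_j^\dagger/\overline{k_{0,j}}$ if $|k_{0,j}|>\lambda$, and $\omega_j=0$ otherwise. Then (20) holds, and

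$$\|S_0^*\omega\|=\|\overline{f^\dagger}\omega\|\le\|w\|^2\lambda^{2\nu-1}.$$

With $\lambda=\max\{\epsilon,\delta^{1/(\nu+1)}\}$ we get $\Delta_\eta=\mathcal O(\delta^{\nu/(\nu+1)}+\epsilon^\nu)$ for every fixed $\eta$. This is a deterministic counterpart of the effect found in [4, 13].

For higher smoothness we choose the parameters a priori.

**Theorem 4.7** (Higher order rates)**.** *Assume S$_\nu$ with $1<\nu\le2$. Fix $\kappa>4C^2M^2$ and choose*

$$\alpha=\delta^{2/(\nu+1)}+\epsilon^{2/\nu},\qquad\beta=\eta\alpha,\qquad\gamma=\kappa\alpha .$$

*For sufficiently small $\delta$ and $\epsilon$, the functional $J$ has a unique global minimizer, and*

$$\|\hat k-k_0\|+\|\hat f-f^\dagger\|+D(\hat k,\hat f)^{1/2}\le c\,\big(\delta^{\nu/(\nu+1)}+\epsilon\big).$$

*The constant and the noise threshold depend only on $C,M,\nu,\kappa,\eta,\Lambda,d_0$.*

*Proof.* Put $\lambda=\alpha^{\nu/2}$. For $\alpha\le1$,

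$$\epsilon\le\lambda\le\sqrt\alpha,\qquad\delta\le\lambda\sqrt\alpha,\qquad\lambda\le\delta^{\nu/(\nu+1)}+\epsilon .$$

Let $z=(z_1,z_2)=T^*(TT^*+\alpha)^{-1}\omega\in\mathcal U_0\times\mathcal V$. Spectral calculus gives

$$\alpha\|z\|\le M\lambda,\qquad\alpha\|\omega-Tz\|\le M\lambda\sqrt\alpha .$$

Set $\bar x=x^\dagger-\alpha z$. When $M\lambda\le d_0$, there is $\bar\xi\in\partial\mathcal R(\bar k)$ with $\|\bar\xi-\xi\|\le\Lambda M\lambda$. Since $\|\omega\|\le M<\rho$, Lemma 4.2 applies. By (18), its residuals are

$$\begin{aligned}
r_1&=\eta(\bar\xi-\xi)+\alpha S_{z_2}^*\omega+\kappa(\bar k-k_\epsilon)=\mathcal O(\lambda),\\
r_2&=-\alpha z_2+\alpha A_{z_1}^*\omega=\mathcal O(\lambda),\\
r_3&=\alpha(\omega-Tz)+\alpha^2B(z_1,z_2)+g_0-g_\delta=\mathcal O(\lambda\sqrt\alpha).
\end{aligned}$$

Thus $E=\mathcal O(\lambda)$, and $\|\hat x-x^\dagger\|=\mathcal O(\lambda)$ for the minimizer $\hat x$ of $H$.

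Moreover, $\|\hat p-\omega\|\le2E/\sqrt\alpha=\mathcal O(\alpha^{(\nu-1)/2})$. Hence $\|\hat p\|<\rho$ for small noise levels, and $\hat x$ is the unique global minimizer of $J$ by Proposition 4.1.

For $\eta>0$ it remains to estimate

$$D_{\mathcal R}^\xi(\hat k,k_0)=D_{\mathcal R}^{\bar\xi}(\hat k,\bar k)+D_{\mathcal R}^\xi(\bar k,k_0)+\langle\bar\xi-\xi,\hat k-\bar k\rangle .$$

The first and third terms are $\mathcal O(\lambda^2)$ by Lemma 4.2. The second is at most $\langle\bar\xi-\xi,\bar k-k_0\rangle=\mathcal O(\lambda^2)$. ∎

### 4.3 The ratio of the two penalties

Suppose that $\mathcal R$ is positively homogeneous of degree $m\ge1$, as a norm or a squared norm is, and that $\mathcal R(k_0)>0$. The function $s\mapsto\mathcal R(sk_0)-s\langle\xi,k_0\rangle$ is minimal at $s=1$, so $\langle\xi,k_0\rangle=m\mathcal R(k_0)$. Put

$$\eta_*=\frac{\|f^\dagger\|^2}{m\mathcal R(k_0)} .$$

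Since $S_0k_0=A_0f^\dagger$, every $\omega$ and every $\eta$ satisfy

$$m\mathcal R(k_0)(\eta-\eta_*)=\langle\eta\xi-S_0^*\omega,k_0\rangle-\langle f^\dagger-A_0^*\omega,f^\dagger\rangle. \tag{21}$$

So (18) can hold only for the unknown value $\eta=\eta_*$. We show that this value can be estimated accurately enough.

Let $\tilde f$ be the result of the discrepancy rule with $\eta=0$, and define

$$\tilde{\mathcal R}=\inf\{\mathcal R(k):\|k-k_\epsilon\|\le\epsilon\},\qquad\tilde\eta=\frac{\|\tilde f\|^2}{m\tilde{\mathcal R}} .$$

**Theorem 4.8** (Choice of all parameters)**.** *Let $\mathcal R$ be positively homogeneous of degree $m\ge1$ with $\mathcal R(k_0)>0$, and let $\epsilon\le\min\{1,\mathcal R(k_0)/(4\|\xi\|)\}$. Then $\tilde\eta$ is well defined, and the discrepancy rule with $\eta=\tilde\eta$ yields*

$$\|\hat f-f^\dagger\|\le c\inf_{\eta\ge0}\Delta_\eta .$$

*The constant $c$ depends only on $m,\|k_0\|,\|f^\dagger\|,\|\xi\|$ and $\mathcal R(k_0)$.*

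*Proof.* Let $c$ denote constants of this kind. By (13),

$$|\Delta_\eta^2-\Delta_{\eta'}^2|\le\epsilon\|\xi\|\,|\eta-\eta'|. \tag{22}$$

Insert a minimizer of $\Psi_\eta$ into (21). By (14) and $\epsilon\le\Delta_\eta$, we get $\epsilon|\eta-\eta_*|\le c\Delta_\eta^2$. Hence (22) gives

$$\Delta_{\eta_*}\le c\Delta_\eta\quad\text{for all }\eta\ge0. \tag{23}$$

The subgradient inequality shows that $\mathcal R(k_0)-2\epsilon\|\xi\|\le\tilde{\mathcal R}\le\mathcal R(k_0)$. In particular, $\tilde{\mathcal R}\ge\mathcal R(k_0)/2$. The second estimate in (15), with $\eta=0$, and (22) give

$$\big|\|\tilde f\|^2-\|f^\dagger\|^2\big|\le4110\,\Delta_0^2\le c\,(\Delta_{\eta_*}^2+\epsilon).$$

Therefore $|\tilde\eta-\eta_*|\le c(\Delta_{\eta_*}^2+\epsilon)$. Using (22) once more,

$$\Delta_{\tilde\eta}^2\le\Delta_{\eta_*}^2+c\,\epsilon(\Delta_{\eta_*}^2+\epsilon)\le c\,\Delta_{\eta_*}^2 .$$

The claim follows from (15) and (23). ∎

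**Corollary 4.9.** *In the setting of Theorem 4.8, let $Q$ be the orthogonal projector onto the null space of $A_0^*$. Assume that for some $c_0>0$*

$$\|QS_0u\|\ge c_0\|u\|\quad\text{for all }u\perp k_0. \tag{24}$$

*If $f^\dagger=|A_0|^\nu w$ with $0<\nu\le1$, then*

$$\|\hat f-f^\dagger\|=\mathcal O\big(\delta^{\nu/(\nu+1)}+\epsilon^\nu\big).$$

*Proof.* We have $QS_0k_0=0$. So by (24), each $y\perp k_0$ equals $S_0^*\omega'$ for some $\omega'$ with $A_0^*\omega'=0$ and $\|\omega'\|\le\|y\|/c_0$.

Let $\lambda=\max\{\epsilon,\delta^{1/(\nu+1)}\}\le1$, and take $\omega_\lambda$ from (20). Choose $\omega'$ as above for the component of $\eta_*\xi-S_0^*\omega_\lambda$ orthogonal to $k_0$. Then $\omega=\omega_\lambda+\omega'$ satisfies

$$\|\omega\|=\mathcal O(\lambda^{\nu-1}),\qquad\|f^\dagger-A_0^*\omega\|=\mathcal O(\lambda^\nu).$$

The defect $\eta_*\xi-S_0^*\omega$ is parallel to $k_0$, so its norm is $\mathcal O(\lambda^\nu)$ by (21). Hence $\Delta_{\eta_*}=\mathcal O(\lambda^\nu)$. ∎

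In Example 3, the map $(y^1,y^2)\mapsto k_0^2*y^1-k_0^1*y^2$ vanishes on the closure of the range of $A_0$. Thus $QS_0u=0$ implies $(k_0^2*u^1-k_0^1*u^2)*f^\dagger=0$. As $\mathcal U$ is finite dimensional, (24) holds whenever the following two conditions are met:

* no Fourier coefficient of $f^\dagger$ vanishes;
* the only solutions $u\in\mathcal U$ of $k_0^2*u^1=k_0^1*u^2$ are the multiples of $k_0$.

The second is the cross-relation condition of multichannel identification [21].

## 5 Two examples on optimality

In this section $k=(s,u)$ with $s\in\mathbb R$, and $\mathcal R$ is the indicator function of the normalization $s=1$. At each point with $s=1$, the subdifferential consists of all multiples of $(1,0)$. Hence $\mathcal U_0=\{s=0\}$ is admissible in S$_\nu$, with $\Lambda=0$ and $d_0=1$.

Let $\mathcal M_\nu(B)$ be the set of pairs $(k_0,f^\dagger)$ that satisfy S$_\nu$ for some subgradient $\xi$, with $\eta=1$, $M=4$ and this $\mathcal U_0$. The bounds of Theorems 4.5(b) and 4.7 are uniform on $\mathcal M_\nu(B)$. We write $\tau_j=2^{-j}$ for $j\ge0$.

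To check membership in $\mathcal M_\nu(B)$ we use a standard interpolation fact.

**Lemma 5.1.** *Let $G$ be a bounded linear operator between Hilbert spaces, and let $0<\mu\le1$. For each $z$ there is $w$ with $Gz=(GG^*)^{\mu/2}w$ and $\|w\|\le\|Gz\|^{1-\mu}\|z\|^\mu$.*

*Proof.* Write $G=(GG^*)^{1/2}U$ with a partial isometry $U$. Take $w=(GG^*)^{(1-\mu)/2}Uz$ and apply the moment inequality for positive self-adjoint operators [6]. ∎

We apply the lemma with $(G,\mu)=(B'^*,\nu)$ if $\nu\le1$, and with $(G,\mu)=(T,\nu-1)$ if $\nu>1$.

**Theorem 5.2** (Optimality)**.** *There is a bounded bilinear operator $B$ with the following property. For $0<\nu\le2$, $0\le\delta\le1$ and $0<\epsilon\le1$, every map $\mathcal F:\mathcal U\times\mathcal H\to\mathcal V$ satisfies*

$$\sup\|\mathcal F(k_\epsilon,g_\delta)-f^\dagger\|\ge\frac1{12}\big(\delta^{\nu/(\nu+1)}+\epsilon^{\min\{\nu,1\}}\big).$$

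*The supremum is over $(k_0,f^\dagger)\in\mathcal M_\nu(B)$ and all measurements satisfying (4).*

*Proof.* Let $\mathcal U=\mathbb R^2$ and $\mathcal V=\mathcal H=\ell_2(\mathbb N_0;\mathbb C^2)$, with the real inner product. Let $B((s,u),\cdot)$ act on the $j$-th block by

$$(x,y)\mapsto\big(s\tau_jy,\ s\tau_j(x-y)+iu(x+y)\big).$$

Then (3) holds with $C=\sqrt5$.

Fix $j$ and write $\tau=\tau_j$. For $|\vartheta|\le1$ and real $l$ with $|l|\le\tau^\nu/2$, put

$$k(\vartheta)=(1,\vartheta\tau),\qquad f(\vartheta)=l\Big(\frac{1-i\vartheta}{1+i\vartheta},\,1\Big),$$

where $f(\vartheta)$ is supported in block $j$. The data $B(k(\vartheta),f(\vartheta))=(\tau l,0)$ and the norm $\|f(\vartheta)\|=\sqrt2|l|$ do not depend on $\vartheta$.

We claim that these pairs belong to $\mathcal M_\nu(B)$. The $j$-th block $A$ of $A_{k(\vartheta)}$ is invertible, with $\|A^{-1}\|\le\sqrt3/\tau$. Let $f=f(\vartheta)$ and $\omega=(A^*)^{-1}f$. Differentiating the constant data with respect to $\vartheta$ gives $\tau B((0,1),f)=-Af'(\vartheta)$. Hence

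$$\tau\langle\omega,B((0,1),f)\rangle=-\langle f,f'(\vartheta)\rangle=0 .$$

Since $\langle\omega,Af\rangle=\|f\|^2$, we obtain $B'^*\omega=\big((\|f\|^2,0),f\big)$. This is (18). Moreover,

$$\|B'^*\omega\|\le2|l|,\qquad\|\omega\|\le\frac{\sqrt6\,|l|}\tau,\qquad\omega=T(0,A^{-1}\omega),\qquad\|A^{-1}\omega\|\le\frac{3\sqrt2\,|l|}{\tau^2}.$$

In both ranges of $\nu$, Lemma 5.1 gives $\|w\|\le3\sqrt2\,|l|\tau^{-\nu}\le4$. For $\nu>1$ we also have $\|\omega\|\le4$. The claim follows.

If two pairs are compatible with the same measurements, the error for one of them is at least half the distance between their $f$-components. We use this twice.

For $\delta>0$, choose $j$ with $\frac12\delta^{1/(\nu+1)}<\tau\le\delta^{1/(\nu+1)}$. The pairs with $\vartheta=0$ and $l=\pm\tau^\nu/2$ are both compatible with $k_\epsilon=(1,0)$ and $g_\delta=0$. So the supremum is at least

$$\frac{\tau^\nu}{\sqrt2}\ge\frac{\delta^{\nu/(\nu+1)}}{4\sqrt2}.$$

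Next, let $l=\tau^\nu/2$ and $0<\vartheta\le1$ with $\vartheta\tau\le\epsilon$. The pairs belonging to $\pm\vartheta$ have the same exact data and are compatible with $k_\epsilon=(1,0)$. Also

$$\|f(\vartheta)-f(-\vartheta)\|=\frac{4l\vartheta}{1+\vartheta^2}\ge\tau^\nu\vartheta .$$

For $\nu\le1$ take $\vartheta=1$ and $\epsilon/2<\tau\le\epsilon$. For $\nu>1$ take $\tau=1$ and $\vartheta=\epsilon$. In both cases the supremum is at least $\frac14\epsilon^{\min\{\nu,1\}}$. Averaging the two lower bounds completes the proof. ∎

Call a method *unstructured* if its output is a function of $(A_\epsilon,g_\delta,\delta,\epsilon)$ only. Such a method may use $\nu$, $M$ and $C$, but not the way in which the operator depends on $k$. All spectral methods applied to $A_\epsilon$ are of this kind, and so are R-TLS and dual R-TLS.

**Theorem 5.3** (Limits of the earlier methods)**.** *Let $0<\nu\le2$ and $\epsilon_j=\tau_j^{\nu+1}$, and let $\delta_j\ge0$ be arbitrary. For every unstructured method there are a bilinear operator $B$ with $C=\sqrt3$, pairs $(k_0,f^\dagger)\in\mathcal M_\nu(B)$ indexed by $j\ge1$, and measurements with noise levels $(\delta_j,\epsilon_j)$, such that for every $j\ge1$:*

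*(a) the error of the method is at least $\epsilon_j^{\nu/(\nu+1)}$;*

*(b) for all $\alpha,\beta,\gamma>0$, every minimizer $(k,f)$ of $J$ satisfies*

$$\|f-f^\dagger\|\ge\frac\gamma{4+\gamma}\,\epsilon_j^{\nu/(\nu+1)} .$$

*Proof.* Let $\mathcal V=\ell_2(\mathbb N_0)$, $\mathcal U=\mathbb R\times\ell_2(\mathbb N)$ and $\mathcal H=\ell_2(\mathbb N_0)\times\ell_2(\mathbb N)$. Let $Ae_n=\tau_ne_n$, where the $e_n$ are the unit vectors. For signs $\chi_n\in\{-1,1\}$ define

$$B((s,u),f)=\Big(sAf-f_0\sum_{n\ge1}\chi_nu_ne_n,\ \ f_0u\Big).$$

Then (3) holds with $C=\sqrt3$.

Fix $j\ge1$, write $\tau=\tau_j$ and $\epsilon=\epsilon_j$, and put

$$k_0=(1,\epsilon e_j),\qquad f^\dagger=e_0+\chi_j\tau^\nu e_j,\qquad k_\epsilon=(1,0),\qquad g_\delta=g_0=(e_0,\epsilon e_j).$$

For $\omega_1=(e_0,0)$ and $\omega_2=\tau^{\nu-1}(\chi_je_j,e_j)$, direct computation gives

$$B'^*\omega_1=\big((1,0),e_0\big),\qquad B'^*\omega_2=\big((\tau^{2\nu},0),\chi_j\tau^\nu e_j\big),$$

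$$\omega_1=T\big((0,-\epsilon e_j),e_0\big),\qquad\omega_2=\tau^{\nu-1}\,T\big((0,e_j),2\chi_j\tau^{-1}e_j\big).$$

Thus (18) holds with $\omega=\omega_1+\omega_2$. Apply Lemma 5.1 to each summand. For $\nu\le1$ it gives $\|w\|\le2\sqrt2$. For $\nu>1$ it gives $\|w\|\le\sqrt2+\sqrt5$, and in this case $\|\omega\|\le\sqrt3$. Hence $(k_0,f^\dagger)\in\mathcal M_\nu(B)$ for every choice of the signs.

(a) Neither $A_\epsilon=(A,0)$ nor $g_\delta$ depends on the signs, so the output $f$ of the method does not depend on them either. For each $j$, choose $\chi_j$ so that $\chi_jf_j\le0$. This defines one operator $B$, and the $j$-th error is at least $\tau^\nu=\epsilon^{\nu/(\nu+1)}$.

(b) A minimizer has $s=1$. Write $y=f_0$, $x=\chi_jf_j$ and $n=u_jy$. The terms of $2J$ that involve $x$ or $u_j$ are

$$(\tau x-n)^2+(n-\epsilon)^2+\gamma u_j^2+\alpha x^2 .$$

Differentiation in $x$ gives $x=\tau n/(\tau^2+\alpha)$. Differentiation in $u_j$, followed by multiplication by $y$, gives

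$$n\Big(y^2+\frac{\alpha y^2}{\tau^2+\alpha}+\gamma\Big)=\epsilon y^2 .$$

Consequently

$$0\le x\le\frac n\tau\le\tau^\nu\frac{y^2}{y^2+\gamma}.$$

If $|y|>2$, the error is at least $|y-1|>1$. Otherwise it is at least $\tau^\nu-x\ge\tau^\nu\gamma/(4+\gamma)$. ∎

For instance, take $\nu=1$ and $\delta_j=\epsilon_j^2$. The unstructured method and dbl-RTLS with fixed $\gamma$ then have squared error at least of order $\epsilon_j$. On the same measurements, the discrepancy rule of Definition 3.2 has squared error $\mathcal O(\epsilon_j^2)$.

Both lower bounds are worst-case statements for particular operators. They leave room for faster rates in individual problems, and the joint source condition does not remove the need for a smallness condition in the theory of general nonlinear equations [7]. We have not proved an a posteriori version of Theorem 4.7. Random measurement errors, for which see [12, 18], are not treated here.
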